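# A Square-Root Law for Bounded-Rational Control Under Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many feedback systems map the current state estimate to an input and keep no record of earlier decisions. Pacelli and Majumdar proposed making this map differentially private to protect it against estimation error. This paper determines how much that gains and shows that no other mechanism gains much more. The setting is deterministic nonlinear dynamics with bounded volume contraction, Lipschitz nonconvex costs, and worst-case errors of size $\delta$. Over $t_f$ steps in dimension $n$, the minimax excess over the perfect-information optimum has order $\delta t_f$ for deterministic feedback. For randomized feedback it has order $\delta\sqrt{nt_f}$, up to a logarithmic factor, and the exponential mechanism attains this rate. The advantage also holds for every individual sampled system that has a place to avoid. With sampling period $h$, deterministic feedback can be made to fail once $\delta\gtrsim h$. The best randomized feedback fails with probability $\exp(-\Theta(h/\delta^2))$ until $\delta$ is nearly $\sqrt h$, and the exponential mechanism attains this exponent up to a constant.

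## I. Introduction

A controller designed by the separation principle computes each input from the latest state estimate. This is hazardous when a task can be done in several distinct ways. A robot may pass an obstacle on either side, and small errors can make it change its mind at every step until it can do neither.

Pacelli and Majumdar [1] argued that *bounded rationality* protects against estimation error. They draw inputs from a Gibbs distribution, which is the exponential mechanism of *differential privacy* (DP), and they bound the resulting loss of performance. Their experiments show a benefit over fully rational control, but their bound does not. With Lipschitz constant $l$, errors of size $\delta$, and inverse temperature $\beta$, that bound is at least
$$\beta^{-1}\exp(2\beta l t_f\delta)\ \ge\ 2e\,lt_f\delta .$$
Acting optimally on the estimate already loses at most $2lt_f\delta$. The authors list the tightness of their bound and the use of other mechanisms as future work. Behind both lies a more basic question: how much robustness can randomization provide that deterministic feedback cannot?

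**Statement of Contributions.** This paper answers the question in three theorems.

Theorem 1 analyzes a controller that draws a whole plan from the exponential mechanism, applies one input, and discards the plan. The usual analysis charges an entropy penalty for every draw, which leads back to a loss of order $t_f\delta$. Here the penalty is shown to be paid only once, because the plant's state records the earlier draws.

Theorem 2 identifies the minimax excess cost:

| Controller | Minimax excess cost |
|---|---|
| Deterministic, memoryless | $\Theta(l\delta\,t_f)$ |
| Randomized, memoryless | $\tilde\Theta(l\delta\sqrt{nt_f})$ |
| With memory | $\Theta(l\delta)$ |

The tilde hides the square root of a logarithm, a gap that remains open.

Theorem 3 treats each sampled continuous-time system individually. It determines the optimal failure exponent up to a constant factor.

## II. Related Work

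### A. Differential Privacy and Certified Robustness

The exponential mechanism is due to McSherry and Talwar [2]. Square-root growth of privacy loss under composition was established in [3], and the Hoeffding estimate used below appears in [4]. DP certifies robustness of classifiers in [5]. Policy smoothing [6] certifies a randomized policy against an $\ell_2$ budget of observation errors. Like [1], that certificate compares a randomized policy with its own unperturbed performance. The benchmark here is the true optimum, so the cost of randomizing is included.

Examples in which randomized memoryless policies outperform deterministic ones are known [7], [8]. To my knowledge, the minimax size of the advantage for Lipschitz control problems has not been determined before.

### B. Measurement Error and Discontinuous Feedback

Arbitrarily small measurement errors can defeat discontinuous feedback [9], in particular near obstacles [10]. Lamport calls the underlying continuity argument Buridan's principle [11]. Deterministic sample-and-hold feedback tolerates errors proportional to the sampling period [12], [13]. Injected white noise has been used to stabilize the Brockett integrator [14]. The lower bounds below are a quantitative form of the continuity argument that also covers randomized controllers. The upper bounds use only admissible inputs and charge their full cost.

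### C. Control as Inference and Fluctuation Identities

Sampling-based predictive controllers weight plans by a Gibbs distribution [15], [16]. A recent suboptimality analysis of such a controller assumes a unique optimal plan [17], which excludes the ties studied here. Lower bounds for a specified sensor are derived in [18].

The proof of Theorem 1 borrows the forward–backward likelihood ratio of Jarzynski and Crooks [19], [20]. Privacy loss takes the place that measurement information has in the identity of Sagawa and Ueda [21]. Two other related ideas are the imitation of a mixture of policies by a memoryless one [22] and Rantzer's use of densities in place of Lyapunov functions [23].

## III. Notation

Notation largely follows [1]. Sets are bold, and a script letter denotes a *mechanism*, meaning a transition kernel. The set of distributions on $\mathbf U$ is $\mathbf\Delta(\mathbf U)$. The state space $\mathbf R^n$ carries a norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Lebesgue measure is $\operatorname{vol}$, and $s_+=\max(s,0)$. Logarithms are natural.

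## IV. Robust Multi-Step Decision-Making

### A. Problem Statement

The system is $x_{t+1}=f_t(x_t,u_t)$, with inputs in a compact metric space $\mathbf U$ and initial state in $\mathbf X_0\subset\mathbf R^n$. The dynamics, the stage costs $c_t$, and the terminal cost $c_{t_f}$ are continuous. A *plan* is a sequence $a=(a_0,\dots,a_{t_f-1})$ of inputs. Its cost-to-go is
$$H_t(x,a)=c_t(x,a_t)+H_{t+1}(f_t(x,a_t),a),\qquad H_{t_f}(x,a)=c_{t_f}(x).\tag{1}$$
With perfect information, the optimal cost is
$$J^{\rm off}(x_0)=\min_a H_0(x_0,a).\tag{OFF}$$

Four assumptions are made.

- **(A1)** Every $H_t(\cdot,a)$ is $l$-Lipschitz.
- **(A2)** Trajectories with the same inputs satisfy $\|x_t-x_t'\|\le L\|x_0-x_0'\|$, where $L\ge1$.
- **(A3)** For every input $u$ and Borel set $\mathbf E$, $\operatorname{vol}\{x:f_t(x,u)\in\mathbf E\}\le e^{\lambda_t}\operatorname{vol}\mathbf E$, where $\lambda_t\ge0$. Write $\Lambda=\sum_t\lambda_t$.
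- **(A4)** All states in $\mathbf X_0$, and all terminal states reachable from it, have norm at most $R$.

Assumption (A1) is the counterpart of the Lipschitz condition in [1]. Assumption (A3) limits how fast the plant forgets its state. No convexity or controllability is required.

A *memoryless controller* is a sequence of mechanisms $\mathcal U_t:\mathbf R^n\to\mathbf\Delta(\mathbf U)$. It draws $U_t\sim\mathcal U_t(\hat X_t)$ with fresh randomness. An *estimator* produces $\hat X_t$ as any randomized function of the history up to and including $X_t$. It may be tailored to the controller, but it cannot see the controller's current or future draws. It is *$\delta$-accurate* if $\|\hat X_t-X_t\|\le\delta$ always.

Let $J^{\rm on}$ be the realized closed-loop cost. The *regret* of a controller is
$$\sup\ \big(\mathbb E[J^{\rm on}]-J^{\rm off}(x_0)\big),\tag{ON}$$
where the supremum is over $x_0\in\mathbf X_0$ and all $\delta$-accurate estimators.

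### B. The Exponential Mechanism over Plans

Fix a prior distribution $\nu$ on plans and an inverse temperature $\beta>0$. The free energy and the Gibbs density with respect to $\nu$ are
$$F_t(x)=-\frac1\beta\log\int e^{-\beta H_t(x,a)}\,\nu(da),\qquad w_t(a|x)=e^{\beta(F_t(x)-H_t(x,a))}.$$

**Definition (Resampling Controller).** At time $t$, draw a plan $A^t$ with density $w_t(\cdot|\hat X_t)$, apply its input $U_t=A^t_t$, and discard the plan.

Each draw solves the single-step bounded-rationality problem of [1], with plans as the decisions. The same prior is used at every step. Its privacy properties are standard [2], [4].

**Proposition 1 (Privacy Loss).** Fix $\hat x,y\in\mathbf R^n$. Let $\eta=\beta l\|\hat x-y\|$ and $\Pi(a)=\log w_t(a|\hat x)-\log w_t(a|y)$. Then $|\Pi|\le2\eta$, so the mechanism has metric DP. If $A$ has density $w_t(\cdot|\hat x)$, then
$$\mathbb E[\Pi(A)]\le\eta^2/2,\qquad \mathbb E[e^{\Pi(A)}]\le e^{\eta^2}.$$

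*Proof.* See Appendix A.

### C. Bounding the Online Cost

**Theorem 1.** Run the resampling controller from any $x_0\in\mathbf X_0$, with any prior and any estimator. For $\epsilon>0$, put
$$\kappa=n\log(L+R/\epsilon)+\Lambda,\qquad V=\sum_{t<t_f}\big(\|\hat X_t-X_t\|+L\epsilon\big)^2 .$$
Then
$$\mathbb E[J^{\rm on}]\le F_0(x_0)+2l\epsilon+\frac\kappa\beta+\frac{\beta l^2}{2}\,\mathbb E[V].\tag{2}$$
Moreover, for each $p\in(0,1)$, with probability at least $1-p$,
$$J^{\rm on}\le F_0(x_0)+2l\epsilon+\frac{\kappa+2\log(1/p)}{\beta}+\beta l^2V.\tag{3}$$

*Proof.* See Appendix A.

The term $\kappa/\beta$ is not multiplied by the horizon. Informally, costly hesitation between plans spreads nearby states apart, and only a factor $e^\kappa$ of spreading is available. The estimator can push states back together only by an amount equal to the privacy loss, which is quadratic in its errors.

**Corollary 1.** Let $D=2n\log(L+2LR/\delta)+\Lambda$ and $\beta=\sqrt{D/(2t_f)}\,/\,(l\delta)$. There is a finitely supported prior for which the resampling controller has regret at most
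$$l\delta\big(4+\sqrt{8t_fD}\big).$$

*Proof.* See Appendix A.

**Remark 1.** The design uses only the number $\delta$ from the estimator. The prior in Corollary 1 has size exponential in $n$. Theorem 1 also applies to a small library of $m$ plans with the uniform prior, for which $F_0(x_0)$ exceeds the best cost in the library by at most $\beta^{-1}\log m$.

**Remark 2.** Inequality (2) extends to independent process noise if (A1)–(A4) hold for every noise realization and $H_t$ is taken to be the expected cost-to-go (see Appendix A). The comparison is then with open-loop plans, not with optimal feedback.

## V. Optimality Among All Mechanisms

### A. An Indecision Principle

All the lower bounds for memoryless controllers rest on one fact. If the steps of a system are small, an accurate estimator can lead it to any prescribed point from a suitable initial state.

**Proposition 2 (Indecision).** Use the Euclidean norm. Suppose $f_t(x,u)=x+g_t(x,u)$, where $|g_t|\le b$ and $g_t(\cdot,u)$ is $(K/t_f)$-Lipschitz. Fix a memoryless controller, a time $\tau\le t_f$, and a point $y$. In each case below, there are an initial state with $|x_0-y|\le t_fb$ and a $\delta$-accurate estimator such that $|X_\tau-y|\le\delta/2$ holds:

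- **(a)** surely, if the controller is deterministic and $\delta\ge8ne^Kb$;
- **(b)** with probability at least $1-4e^{2K}t_fb^2/\delta^2$;
- **(c)** with probability at least $(2n+2)^{-2\lceil t_f/k^2\rceil}$, if $k\ge1$ is an integer and $\delta\ge124ne^Kkb$.

*Proof.* See Appendix C.

### B. Minimax Regret

Fix $l,\delta>0$, integers $n$ and $t_f\ge16n$, and a number $M\ge t_f$. Consider all problems, in any norm, that satisfy (A1)–(A4) with
$$L\le M,\qquad R\le M\delta,\qquad \Lambda\le n\log M.$$
Let $r^{\rm det}$ be the supremum, over these problems, of the infimal regret of deterministic memoryless controllers. Define $r^{\rm rand}$ in the same way for all memoryless controllers. Define $r^{\rm mem}$ for randomized controllers that may use all past estimates and inputs.

**Theorem 2.**
$$\begin{aligned}
\tfrac1{16}\,l\delta\,t_f\ &\le\ r^{\rm det}\ \le\ 2\,l\delta\,t_f,\\
\tfrac1{32}\,l\delta\sqrt{nt_f}\ &\le\ r^{\rm rand}\le\ 8\,l\delta\sqrt{nt_f\log M},\\
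l\delta\ &\le\ r^{\rm mem}\le\ 2\,l\delta .
\end{aligned}$$
The upper bound on $r^{\rm rand}$ is attained by the resampling controller.

*Proof.* See Appendix C.

The lower bound on $r^{\rm rand}$ applies to every memoryless mechanism, private or not. Its factor $\sqrt n$ is proved in the $\ell_1$ norm.

### C. Extension to Individual Sampled Systems

A minimax theorem leaves open whether the advantage is confined to specially built problems. Consider therefore any system and cost
$$\dot x=v(x,u),\qquad \int_0^1q(x,u)\,ds+\phi(x(1)).$$
Assume that $v,q,\phi$ are continuous and Lipschitz in $x$ uniformly in $u$, and that $|v|\le B$. Let $\mathbf X_0$ be the Euclidean ball of radius $R_0$ about the origin. Inputs are held for periods of length $h=1/t_f$.

**Definition (Avoided Point).** A point $y$ with $|y|+B\le R_0$ is *avoided with margin $\gamma>0$* if the following holds for some time $s\in(0,1]$. Every trajectory from $\mathbf X_0$ with $|x(s)-y|\le\gamma$ costs at least $2\gamma$ more than the continuous-time optimum from its initial state.

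A point inside an obstacle that all near-optimal trajectories miss is an example. Call a run a *failure* if $J^{\rm on}\ge J^{\rm off}(x_0)+\gamma$. Let $p^{\rm det}$ and $p^{\rm rand}$ be the infimal worst-case failure probabilities of deterministic and of general memoryless controllers. The worst case is over $x_0\in\mathbf X_0$ and $\delta$-accurate estimators.

**Theorem 3.** Suppose some point is avoided with margin $\gamma$. There is a constant $C$, independent of $h$ and $\delta$, such that the following hold for all $h,\delta\le1/C$.

1. If $\delta\le h/C$, then $p^{\rm det}=0$. If $\delta\ge Ch$, then $p^{\rm det}=1$.
2. If $\delta\ge Ch$, then
$$\exp\Big(-C-\frac{Ch}{\delta^2}\Big)\ \le\ p^{\rm rand}\ \le\ C\delta^{-n}\exp\Big(-\frac{h}{C\delta^2}\Big).$$

The upper bound is attained by the resampling controller with $\beta=\gamma h/(16l^2\delta^2)$. In particular, for a constant $C'$,
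$$\log\frac1{p^{\rm rand}}=\Theta\Big(\frac h{\delta^2}\Big)\qquad\text{whenever}\qquad Ch\le\delta\le\sqrt{\frac{h}{C'\log(1/h)}}.$$

*Proof.* See Appendix C.

Bounded rationality thus raises the tolerable error from order $h$ to nearly order $\sqrt h$, and no memoryless controller is reliable beyond order $\sqrt h$. The prescribed $\beta$ decreases as the error grows, in line with the trend observed for the linearized system in [1].

## VI. Worked Example

**Scenario.** A vehicle approaches an obstacle at fixed forward speed. Its lateral position obeys $x_{t+1}=x_t+hu_t$, with $|u_t|\le1$, $|x_0|\le1$, and $t_f=1/h$. The only cost is $(1-|x_{t_f}|)_+$, so the optimal cost is zero. The error bound is $\delta=8h$.

**Results.** By Proposition 2(a), every deterministic memoryless controller can be made to pay at least $1-4h$.

Now let the prior be uniform on the two plans "always left" and "always right." Then $l=L=1$, $\Lambda=0$, $R=2$, and $F_0\le\beta^{-1}\log2$. Taking $\epsilon=\delta$ in (2) and optimizing $\beta$ gives
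$$\mathbb E[J^{\rm on}]\le2\delta+\delta\sqrt{8\log(2+4/\delta)/h}=O\big(\sqrt{h\log(1/h)}\big).$$
Applying the mean of the same Gibbs distribution would be a deterministic memoryless controller, with worst-case cost near one. The benefit therefore comes from sampling, and smoothing the feedback law does not provide it.

## VII. Conclusion

For memoryless feedback, bounded rationality changes the growth of the cost of estimation error from linear in the horizon to its square root. The exponential mechanism achieves the best regret up to a logarithmic factor and the best failure exponent up to a constant.

**Future Work.** This paper does not decide whether the factor $\sqrt{\log M}$ in Theorem 2 is necessary or whether (A3) can be dropped. It would also be useful to compete with optimal feedback under process noise.

## Appendix A: Proof of the Upper Bounds

**Proof of Proposition 1.** By (A1), $F_t$ is $l$-Lipschitz. Since
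$$\Pi(a)=\beta\big(F_t(\hat x)-F_t(y)\big)+\beta\big(H_t(y,a)-H_t(\hat x,a)\big),$$
we have $|\Pi|\le2\eta$, and $\Pi$ takes values in an interval of length $2\eta$. Hoeffding's lemma gives
$$\log\mathbb E[e^{\pm\Pi}]\le\pm\mathbb E[\Pi]+\eta^2/2.$$
Because $\mathbb E[e^{-\Pi}]=1$, the minus sign yields $\mathbb E[\Pi]\le\eta^2/2$. The plus sign then yields the second bound. ∎

**Proof of Theorem 1.**

*Step 1: a shadow trajectory.* Let $Y_0$ be uniform on the ball of radius $\epsilon$ about $x_0$, independent of the closed loop. Drive it with the actual inputs, so that $Y_{t+1}=f_t(Y_t,U_t)$. Let $J'$ be its total cost. By (A1) and (A2),
$$\|Y_t-X_t\|\le L\epsilon,\qquad J^{\rm on}-F_0(x_0)\le J'-F_0(Y_0)+2l\epsilon.\tag{4}$$
Let $\mathscr F_t$ be generated by $Y_0$ and the history up to and including $\hat X_t$. Given $\mathscr F_t$, the plan $A^t$ has density $w_t(\cdot|\hat X_t)$.

*Step 2: a pathwise identity.* Define
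$$\Pi_t=\log\frac{w_t(A^t|\hat X_t)}{w_t(A^t|Y_t)},\qquad G_t=\prod_{s<t}\frac{w_{s+1}(A^s|Y_{s+1})}{w_s(A^s|\hat X_s)}.$$
The input $U_t$ is the one prescribed by $A^t$. Hence (1) gives
$$\log\frac{w_{t+1}(A^t|Y_{t+1})}{w_t(A^t|Y_t)}=\beta\big(F_{t+1}(Y_{t+1})-F_t(Y_t)+c_t(Y_t,U_t)\big).$$
Summing over $t$ and using $F_{t_f}=c_{t_f}$,
$$\beta\big(J'-F_0(Y_0)\big)=\log G_{t_f}+\sum_t\Pi_t.\tag{5}$$

*Step 3: a volume bound.* Define the measure $m_t(\mathbf E)=\mathbb E[G_t1_{\mathbf E}(Y_t)]$. Conditioning on $\mathscr F_t$ cancels the positive denominator $w_t(A^t|\hat X_t)$, so
$$m_{t+1}(\mathbf E)=\int\nu(da)\int m_t(dy)\,1_{\mathbf E}(f_t(y,a_t))\,w_{t+1}\big(a\,|\,f_t(y,a_t)\big).$$
The estimator does not appear in this recursion. If $m_t\le\alpha\operatorname{vol}$, then (A3) and Tonelli's theorem give
$$m_{t+1}(\mathbf E)\le\alpha e^{\lambda_t}\int_{\mathbf E}\int w_{t+1}(a|y')\,\nu(da)\,dy'=\alpha e^{\lambda_t}\operatorname{vol}\mathbf E.$$
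Let $\omega$ be the volume of the unit ball. Initially $m_0\le\operatorname{vol}/(\omega\epsilon^n)$. By (A4) and (4), $m_{t_f}$ is supported in a ball of radius $R+L\epsilon$. Therefore
$$\mathbb E[G_{t_f}]\le e^\Lambda\,\frac{(R+L\epsilon)^n}{\epsilon^n}=e^\kappa.\tag{6}$$

*Step 4: composition.* Put $\eta_t=\beta l\|\hat X_t-Y_t\|$, so that $\sum_t\eta_t^2\le\beta^2l^2V$. Proposition 1 gives $\mathbb E[\Pi_t|\mathscr F_t]\le\eta_t^2/2$. Jensen's inequality and (6) give $\mathbb E[\log G_{t_f}]\le\kappa$. Taking expectations in (5) and using (4) proves (2).

Applying Proposition 1 successively also gives $\mathbb E[\exp\sum_t(\Pi_t-\eta_t^2)]\le1$. By Cauchy–Schwarz and (6),
$$\mathbb E\Big[\exp\tfrac12\Big(\log G_{t_f}+\sum_t(\Pi_t-\eta_t^2)\Big)\Big]\le e^{\kappa/2}.$$
By Markov's inequality, the right side of (5) is at most $\kappa+2\log(1/p)+\beta^2l^2V$ with probability at least $1-p$. With (4), this proves (3). ∎

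For Remark 2, the noise at step $t$ is independent of $\mathscr F_t$ and $A^t$. Drive the shadow with the same noise as the plant. Then (4) is unchanged and (5) holds in expectation. The recursion in Step 3 gains an average over the noise, which preserves its bound. So (2) follows as before.

**Proof of Corollary 1.** Take $\epsilon=\delta/L$. The set $\mathbf X_0$ has an $\epsilon$-net of at most $(1+2R/\epsilon)^n$ points. Let $\nu$ choose a net point uniformly and return an optimal plan for it. By (A1),
$$F_0(x_0)\le J^{\rm off}(x_0)+2l\epsilon+\beta^{-1}n\log(1+2R/\epsilon).$$
Also $\kappa+n\log(1+2R/\epsilon)\le D$ and $V\le4t_f\delta^2$. For every $\beta$, (2) becomes
$$\mathbb E[J^{\rm on}]-J^{\rm off}(x_0)\le4l\delta+D/\beta+2\beta l^2t_f\delta^2.$$
Substituting the stated $\beta$ proves the corollary. For later use, (3) likewise gives, with probability at least $1-p$,
$$J^{\rm on}-J^{\rm off}(x_0)\le4l\delta+\frac{D+2\log(1/p)}\beta+4\beta l^2t_f\delta^2.\tag{7}$$
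∎

## Appendix B: Rounding and Small-Ball Estimates

The first lemma is the linear-dependence argument of Bárány and Grinberg [24], with an objective added.

**Lemma 1.** For $i=1,\dots,m$, let $(p_{ij})_j$ be a finite list of positive numbers summing to one. Let $z_{ij}\in\mathbf R^n$ satisfy $|z_{ij}|\le\rho$ and $\sum_jp_{ij}z_{ij}=0$, and let $\theta_{ij}$ be real. There is a selection $j(i)$ with
$$\max_k\Big|\sum_{i\le k}z_{ij(i)}\Big|\le2n\rho,\qquad \sum_i\theta_{ij(i)}\le\sum_{i,j}p_{ij}\theta_{ij}.$$

*Proof.* For $k=1,\dots,m$, construct an array $q^k$ with $k$ rows, each a probability vector, such that $\sum_{i\le k}\sum_jq^k_{ij}z_{ij}=0$.

Appending the row $p_k$ to $q^{k-1}$ gives such an array. Among all such arrays supported within its support, let $q^k$ be a vertex minimizing $\sum q_{ij}\theta_{ij}$. There are $k+n$ equality constraints, so $q^k$ has at most $k+n$ nonzero entries. Thus all but at most $n$ of its rows are point masses. Supports only shrink, so those point masses never change afterward.

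In each row of $q^m$, select a supported entry with the least $\theta_{ij}$. No optimization step or final selection increases the objective, which proves the second claim. The first $k$ selections differ from $q^k$ in at most $n$ rows. Each such row changes the vector sum by at most $2\rho$, which proves the first. ∎

**Lemma 2.** Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbf R^n$ with $|\xi_t|\le\rho$, and let $S_t$ be their partial sums. For every integer $k\ge1$,
$$\mathbb P\Big\{\max_t|S_t|\le31nk\rho\Big\}\ge(2n+2)^{-2\lceil N/k^2\rceil}.$$

*Proof.* Partition the ball of radius $\rho$ into finitely many cells of diameter at most $\rho/N$. Replace each $\xi_t$ by its conditional mean given its cell. This preserves the hypotheses and changes each partial sum by at most $\rho$. It therefore suffices to prove the bound with $30$ in place of $31$ for finitely supported vectors. Pad with zeros to obtain $m=\lceil N/k^2\rceil$ blocks of length $k^2$.

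*Step 1: one block.* Let $\mathsf P$ be the law of a block, and let $S^*$ be the largest norm of a partial sum within it. We construct a law $\mathsf Q$ with the same single-coordinate marginals such that
$$S^*\le10k\rho\quad\mathsf Q\text{-surely},\qquad \mathbb E_{\mathsf P}\big[(d\mathsf Q/d\mathsf P)^2\big]\le2.\tag{8}$$

Doob's inequality gives $\mathbb E_{\mathsf P}[S^*]\le2k\rho$. So $\psi=(1-S^*/(8k\rho))_+$ has mean at least $3/4$, and the probability law $\mathsf Q_0\propto\psi\,\mathsf P$ satisfies $\mathsf Q_0\le\frac43\mathsf P$. Changing one coordinate changes $\psi$ by at most $1/(4k)$. Hence the density $d_t$ of the $t$-th marginal of $\mathsf Q_0$, relative to that of $\mathsf P$, satisfies $|d_t-1|\le1/(3k)$.

It follows that $r_t=1+(k-1)(1-d_t)$ is a probability density with $|r_t-1|\le1/3$. Define $\mathsf Q$ as follows. Draw a block from $\mathsf Q_0$, and independently choose a uniformly random set $\mathbf I$ of $k$ coordinates. Redraw each coordinate $t\in\mathbf I$ independently with density $r_t$.

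The $t$-th marginal of $\mathsf Q$ has density $(1-1/k)d_t+r_t/k=1$, as required. Under $\mathsf Q$, we have $S^*\le8k\rho+2k\rho$. Since $\mathsf Q_0\le\frac43\mathsf P$,
$$\frac{d\mathsf Q}{d\mathsf P}\le\frac43\,\mathbb E_{\mathbf I}\prod_{t\in\mathbf I}r_t(\xi_t).$$
Let $\mathbf I'$ be an independent copy of $\mathbf I$. Any $j$ given coordinates all lie in $\mathbf I'$ with probability at most $k^{-j}$. Using $\mathbb E_{\mathsf P}[r_t]=1$ and $\mathbb E_{\mathsf P}[r_t^2]\le10/9$,
$$\mathbb E_{\mathsf P}\Big[\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2\Big]\le\frac{16}9\,\mathbb E\Big[\Big(1+\frac19\Big)^{|\mathbf I\cap\mathbf I'|}\Big]\le\frac{16}9\sum_j\binom kj(9k)^{-j}\le\frac{16}9e^{1/9}<2.$$
This proves (8).

*Step 2: all blocks.* Now let $\mathsf P$ and $\mathsf Q$ denote the products of the respective block laws. Under $\mathsf Q$, the block sums are independent, centered, and bounded by $10k\rho$.

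The centered laws on a finite subset of $\mathbf R^n$ form a polytope whose vertices have at most $n+1$ atoms. Write the law of each block sum as a mixture of such vertices, and condition on the mixture components. Apply Lemma 1 with $\theta_{ij}=\log(1/p_{ij})$. Each component has entropy at most $\log(n+1)$, so the selected sequence of block sums has conditional probability at least $(n+1)^{-m}$. Its partial sums have norm at most $20nk\rho$.

Adding the excursions within blocks, the event $\mathbf E=\{\max_t|S_t|\le30nk\rho\}$ satisfies $\mathsf Q(\mathbf E)\ge(n+1)^{-m}$. By Cauchy–Schwarz and (8), $\mathsf Q(\mathbf E)^2\le2^m\mathsf P(\mathbf E)$. The claim follows. ∎

## Appendix C: Proof of the Optimality Theorems

**Proof of Proposition 2.** Choose a locally finite continuous partition of unity $(\chi_j)$ on $\mathbf R^n$, with $\chi_j$ supported within distance $\delta/2$ of a point $z_j$. Define
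$$\bar g_t(x)=\sum_j\chi_j(x)\,\mathbb E\big[g_t(x,\mathcal U_t(z_j))\big],\qquad \bar x_{t+1}=\bar x_t+\bar g_t(\bar x_t).$$
Each $\bar g_t$ is continuous and bounded by $b$. So $\bar x_0\mapsto y-(\bar x_\tau-\bar x_0)$ maps the closed ball of radius $t_fb$ about $y$ continuously into itself. Brouwer's theorem gives a fixed point $x_0$. The sequence started at $\bar x_0=x_0$ satisfies $\bar x_\tau=y$.

Suppose for now that the estimator reports $z_{j_t}$ for $t<\tau$, where $\chi_{j_t}(\bar x_t)>0$. Put $\xi_t=g_t(\bar x_t,U_t)-\bar g_t(\bar x_t)$, so that $|\xi_t|\le2b$. Then
$$X_t-\bar x_t=\sum_{s<t}\xi_s+\sum_{s<t}\big(g_s(X_s,U_s)-g_s(\bar x_s,U_s)\big).$$
Consider the event
$$\max_{t\le\tau}\Big|\sum_{s<t}\xi_s\Big|\le e^{-K}\delta/2.\tag{9}$$
On this event, the discrete Grönwall inequality gives $|X_t-\bar x_t|\le\delta/2$ for all $t\le\tau$. So every report is within $\delta$ of the state, and $|X_\tau-y|\le\delta/2$.

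Modify the estimator to report the true state whenever $z_{j_t}$ is farther than $\delta$ from it, and at all times $t\ge\tau$. The modified estimator is $\delta$-accurate, and runs satisfying (9) are unchanged up to time $\tau$. It remains to bound the probability of (9) for the unmodified reports.

(a) For a deterministic controller, $\xi_t$ is a function of $j_t$ whose average under the weights $\chi_j(\bar x_t)$ is zero. Lemma 1 selects indices for which all partial sums have norm at most $4nb\le e^{-K}\delta/2$.

(b) Draw the $j_t$ independently with probabilities $\chi_j(\bar x_t)$. The controller is memoryless, so the $\xi_t$ are independent. They are centered and satisfy $\mathbb E|\xi_t|^2\le b^2$. By Kolmogorov's maximal inequality, (9) fails with probability at most $4e^{2K}t_fb^2/\delta^2$.

(c) Use the same random indices and apply Lemma 2 with $\rho=2b$. ∎

**Proof of Theorem 2.**

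*Upper bounds.* A controller with memory can follow a plan that is optimal for $\hat X_0$. By (A1), it loses at most $2l\delta$.

The function $Q_t(x,u)=\min\{H_t(x,a):a_t=u\}$ is $l$-Lipschitz in $x$. If $U_t$ minimizes $Q_t(\hat X_t,\cdot)$, then
$$J^{\rm on}-J^{\rm off}(x_0)=\sum_t\Big(Q_t(X_t,U_t)-\min_uQ_t(X_t,u)\Big)\le2l\delta t_f.$$

Since $M\ge16$, we have $D\le2n\log(3M^2)+n\log M\le6n\log M$. Corollary 1 then gives the upper bound on $r^{\rm rand}$.

In the lower bounds, $\mathbf U=[-1,1]$. Scalar examples are padded to dimension $n$ with constant coordinates that are reported exactly.

*Controllers with memory.* Let the state be constant and equal to $\pm\delta$, and let the only cost be $c_0(x,u)=lux$. The estimator reports zero. Averaged over the two states, every controller has expected cost zero, while the optimum is $-l\delta$.

*Deterministic controllers.* Take $b=\delta/8$, dynamics $x_{t+1}=x_t+bu_t$, initial set $[-t_fb,t_fb]$, and terminal cost $l(t_fb-|x|)_+$. This problem is in the class. Its optimal cost is zero, attained by moving away from the origin. Proposition 2(a), with $y=0$ and $\tau=t_f$, forces a cost of at least $l(t_fb-\delta/2)\ge l\delta t_f/16$.

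*Randomized controllers.* Use the $\ell_1$ norm, and put
$$m=\lfloor t_f/n\rfloor\ge16,\qquad b=\frac{\delta}{8\sqrt m},\qquad \mathbf X_0=[-mb,mb]^n.$$
Divide time into $n$ blocks of $m$ steps, leaving any remaining steps idle. During block $i$, only coordinate $i$ moves, by $bu$ per step. On the last step of the block, charge $l(mb-|x_i+bu|)_+$ and set the coordinate to $(x_i+bu)/t_f$.

Each cost-to-go is a sum of $l$-Lipschitz functions of distinct coordinates, so (A1) holds. The other assumptions hold with $L=1$, $\Lambda=n\log t_f$, and $R=t_f\delta$. The optimal cost is zero.

Fix a memoryless controller. In block $i$, the estimator reports all earlier coordinates as zero. This contributes error at most $n\cdot2mb/t_f\le\delta/2$. It reports all later coordinates exactly. On coordinate $i$, the controller then acts as a scalar memoryless controller determined by the initial values of the later coordinates.

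Choose the initial coordinates in the order $i=n,n-1,\dots,1$. For each, apply Proposition 2(b) to the scalar motion before rescaling, with horizon $m$, accuracy $\delta/2$, $K=0$, and $y=0$. The combined estimator is $\delta$-accurate. Each block ends within $\delta/4$ of zero with probability at least $3/4$. The expected total cost is therefore at least
$$\frac34\,nl\Big(\frac{\delta\sqrt m}8-\frac\delta4\Big)\ge\frac3{64}\,nl\delta\sqrt m\ge\frac1{32}\,l\delta\sqrt{nt_f},$$
where the last step uses $m\ge t_f/(2n)$. ∎

**Proof of Theorem 3.** Let $K_0$ be a Lipschitz constant of $v$ in $x$. Each sampled map $f_t(\cdot,u)$ is a bijection, and both it and its inverse are $e^{K_0h}$-Lipschitz. Thus (A1)–(A4) hold with
$$L=e^{K_0},\qquad l=L(\operatorname{Lip}q+\operatorname{Lip}\phi),\qquad \Lambda=nK_0,\qquad R=R_0+B.$$
None of these depends on $h$. Proposition 2 applies with $b=Bh$ and $K=K_0e^{K_0}$.

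*Upper bounds.* The deterministic controller in the proof of Theorem 2 loses at most $2l\delta/h$ on every run. This is less than $\gamma$ when $\delta\le h/C$ and $C$ is large.

For the resampling controller, take
$$\beta=\frac{\gamma h}{16l^2\delta^2},\qquad p=\exp\Big(\frac D2-\frac{\beta\gamma}8\Big).$$
If $p\ge1$, the failure probability is trivially at most $p$. Otherwise, for $\delta\le\gamma/(16l)$, each of the three terms in (7) is at most $\gamma/4$. In both cases,
$$p^{\rm rand}\le p=e^{\Lambda/2}(L+2LR/\delta)^n\exp\Big(-\frac{\gamma^2h}{128\,l^2\delta^2}\Big).$$

*Lower bounds.* Every measurable input can be approximated in measure by inputs that are constant on the sampling intervals. Hence the sampled optimum converges pointwise to the continuous-time optimum as $h\to0$. All these optima are $l$-Lipschitz, so the convergence is uniform on $\mathbf X_0$. Take $h$ small enough that they differ by at most $\gamma$.

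Let $y$ be avoided at time $s$, and put $\tau=\lfloor s/h\rfloor$. If $|X_\tau-y|\le\delta/2$, then $|x(s)-y|\le\delta/2+Bh\le\gamma$ for small $h$ and $\delta$, so the run is a failure. The initial state supplied by Proposition 2 lies in $\mathbf X_0$, because $t_fb=B$.

Part (a) of that proposition gives $p^{\rm det}=1$ for $\delta\ge8ne^KBh$.

For part (c), let $C_1=124ne^KB$ and suppose $\delta\ge C_1h$. The integer $k=\lfloor\delta/(C_1h)\rfloor$ is at least $\delta/(2C_1h)$, so $t_f/k^2\le4C_1^2h/\delta^2$. Therefore
$$p^{\rm rand}\ge(2n+2)^{-2(1+4C_1^2h/\delta^2)}.$$

Taking $C$ large enough proves both numbered statements. Finally, suppose $\delta\ge Ch$ and $h/\delta^2\ge C'\log(1/h)$, with $C'$ large. Then the prefactors in both bounds are absorbed into the exponents, which gives $\log(1/p^{\rm rand})=\Theta(h/\delta^2)$. ∎
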